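# Generalized Factor Model for Ultra-High Dimensional Dependent Variables with Unknown Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in the generalized factor model has relied on a correctly specified exponential family for every variable. We study a model in which each of the $p$ variables has its own unknown natural exponential family, and the variables may be weakly dependent given the factors. We assume that $n^{\alpha}\le p\le\exp(n^{1-\alpha})$ for some $\alpha>0$ and that the factors are iid, light-tailed, pervasive and fixed in number. Either the factors or a known pervasive set of variables must be bounded. We construct a factor estimator with the same first-order expansion as that of an oracle who knows all loadings and all marginal distributions. Its error is $O_p(p^{-1/2})$, compared with $O_p(n^{-1/2}+p^{-1/2})$ in Liu et al. (2023), where the types are known. Under conditional independence it is asymptotically normal and efficient. If the conditional maximal correlations are summable, the loadings are estimated at the rate $n^{-1/2}+n^{\kappa}p^{-1}$ for every $\kappa>0$. We show that a term of order $p^{-1}$ is unavoidable under dependence.

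**Keywords:** Approximate factor model; Bias correction; Mixed data; Oracle efficiency; Semiparametric exponential family; Ultra-high dimension

## 1. Introduction

Generalized factor models describe continuous, binary and count variables through a few common factors (Moustaki and Knott 2000). Liu et al. (2023) studied them when the sample size $n$ and the dimension $p$ both diverge. Their main theorems give the rate $n^{-1/2}+p^{-1/2}$ for each factor vector and each loading vector, and uniform bounds for $p$ up to $\exp(n^a)$, $a<1$. They assume known types and dispersions, conditional independence, and a lower bound on the joint Hessian.

Sharper results are available for specified distributions. Wang (2022) proved asymptotic normality of the joint maximum likelihood estimator under restrictions on the relative size of $n$ and $p$. Cui and Xu (2026a) treated a range of identification conditions on compact parameter sets. Cui and Xu (2026b) analyzed the marginal likelihood with sub-Gaussian factors and $p$ polynomial in $n$. Huang and Gu (2026) obtained uniform rowwise oracle expansions for gradient descent with missing entries. All four papers take the conditional distributions as known. Likelihood estimators of the factors also carry, in general, an incidental parameter bias of order $1/n$ (Neyman and Scott 1948; Chen, Fernández-Val, and Weidner 2021). This exceeds the oracle error $p^{-1/2}$ when $p\gg n^2$.

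Specifying thousands of distributions correctly is difficult. Genotypes depart from Hardy–Weinberg proportions, counts are overdispersed, and measurements are truncated. Neighboring markers also remain correlated after the factors are removed.

In this article every variable has an unknown base measure, as in the semiparametric regression of Rathouz and Gao (2009). The variables may be conditionally dependent, in the spirit of Chamberlain and Rothschild (1983). Under the conditions of Section 3, the $p$ unknown distributions have no first-order effect on the estimation of the factors, even when $p=\exp(n^{1-\alpha})$. To our knowledge, this is the first rowwise efficiency result for a generalized factor model with unknown types.

There are three difficulties: (i) each variable brings an infinite-dimensional nuisance parameter; (ii) the bias caused by estimated loadings must be made exponentially small; (iii) the oracle information must be retained.

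For (i) we condition on unordered pairs of observations, following Kalbfleisch (1978) and Liang and Qin (2000). Li et al. (2024) used this idea to recover a low-rank matrix under informative missingness. For (ii) we use a series of divided differences with $n^{1-o(1)}$ terms. Cancelling bias with products of independent unbiased terms is the idea behind higher-order orthogonality (Mackey, Syrgkanis, and Zadik 2018; Bonhomme et al. 2026), and Beyhum et al. (2026) give an infinite-order correction for average effects in panels. For (iii) we show that comparing an individual with many close neighbors recovers the information lost by conditioning.

Section 2 describes the model and the estimator, Section 3 gives the theory, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Model

Let $(h_i,x_i)\in\mathbb R^q\times\mathbb R^p$, $i\le n$, be iid. Only the $x_i$ are observed. Given $h_i$, the law of $x_{ij}$ is
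$$\exp\{x\,b_j^\top h_i-\nu_j(b_j^\top h_i)\}\,\pi_j(dx),\tag{1}$$
where $\pi_j$ is an unknown probability measure on $\mathbb R$ and $\nu_j$ is its cumulant function. Model (1) specifies only the conditional marginals.

The model of Liu et al. (2023) is a special case, after each variable is divided by its dispersion. An unknown dispersion is absorbed in $b_j$ and $\pi_j$, and the intercept in $\pi_j$. Other examples are three-level genotypes with arbitrary baseline frequencies, negative binomial counts of unknown size with canonical link, and truncated versions of any of these.

Write $\operatorname{av}$ for an average over an index and $H=(h_1,\dots,h_n)^\top$. Let $\bar h$ and $\Sigma_H$ be the sample mean and covariance of the factors (with divisor $n$), and let $\Sigma_B=\operatorname{av}_jb_jb_j^\top$. Denote by $\mathcal N(\Sigma_1,\Sigma_2)$ the matrix $Q$ with positive diagonal such that $Q\Sigma_1Q^\top=I$ and $Q^{-\top}\Sigma_2Q^{-1}$ is diagonal with decreasing entries. With $Q=\mathcal N(\Sigma_H,\Sigma_B)$, our targets are
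$$h_{i0}=Q(h_i-\bar h),\qquad b_{j0}=Q^{-\top}b_j .$$
They satisfy the identifiability constraints (A1) and (A2) of Liu et al. (2023). All results hold up to a sign for each coordinate, common to all $i$ and $j$.

### 2.2. Estimation

Put $\lambda=\log n$ and $\rho=\exp(-\sqrt\lambda)$. For a pair of individuals $e=(i,l)$, let
$$d_e=h_i-h_l,\qquad y_{ej}=(x_{ij}-x_{lj})\,1\{|x_{ij}-x_{lj}|\le\lambda\}.$$
Exchanging $x_{ij}$ and $x_{lj}$ multiplies their joint density by $\exp\{-(x_{ij}-x_{lj})d_e^\top b_j\}$. So, given $H$ and $|y_{ej}|>0$, the sign of $y_{ej}$ has log-likelihood $\ell(y_{ej},d_e^\top b_j)$, where
$$\ell(y,\theta)=-\log(1+e^{-y\theta}),\qquad\psi=\partial_\theta\ell,\qquad\omega=-\partial_\theta^2\ell .$$
Let $\psi_{ej},\omega_{ej}$ be the values at $(y_{ej},d_e^\top b_j)$. Whatever $\pi_j$ is,
$$E(\psi_{ej}\mid H)=0,\qquad E(\psi_{ej}^2\mid H)=E(\omega_{ej}\mid H)=:w_{ej}.\tag{2}$$
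Arrays $u=(u_e)$ of $q$-vectors are indexed by pairs $i<l$ and extended by $u_{li}=-u_{il}$, $u_{ii}=0$. We write $\|u\|_\infty=\max_e\|u_e\|$.

From the set $\mathcal K$ of pairs $(1,2),(3,4),\dots$ take disjoint groups $G_0,\dots,G_L$:

- $G_0$ has $\lfloor n/6\rfloor$ pairs.
- The next $m_0=\lceil2\lambda\rceil$ groups have $\lfloor n/(6m_0)\rfloor$ pairs each.
- The last $\lfloor n/(6\lceil\rho^{-4}\rceil)\rfloor$ groups have $\lceil\rho^{-4}\rceil$ pairs each.

If a step below is undefined, the estimates are set to zero. The proofs show that this has vanishing probability.

#### 2.2.1. The First Step: Pilot Estimates

Let $\bar q\ge q$ be fixed, and let $\mathcal S$ be the set of variables in Condition (B4) below. As in constrained joint likelihood estimation (Chen, Li, and Zhang 2020), let $\tilde\Theta$ maximize $\sum_{k\in G_0,j\in\mathcal S}\ell(y_{kj},\Theta_{kj})$ over matrices of rank at most $\bar q$ with entries bounded by $\lambda/\log\lambda$. Let $\tilde g_k$ be the rows of the matrix of its $q$ leading left singular vectors, multiplied by $(2|G_0|)^{1/2}$.

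For every $j\le p$, let $\tilde b_j$ maximize $\sum_{k\in G_0}\ell(y_{kj},\tilde g_k^\top\beta)$. Rotate all $\tilde g_k$ and $\tilde b_j$ so that $\operatorname{av}_j\tilde b_j\tilde b_j^\top$ is diagonal with decreasing entries. Then set
$$\tilde J_j=\operatorname{av}_{k\in G_0}\omega(y_{kj},\tilde g_k^\top\tilde b_j)\tilde g_k\tilde g_k^\top,\qquad \tilde d_e=\arg\max_z\sum_j\ell(y_{ej},z^\top\tilde b_j).$$

#### 2.2.2. The Second Step: Bias-Corrected Differences

Let $P_j\subset\mathbb C^q$ be the closed polydisc with center $\tilde b_j$ and radius $\rho$. For $f$ holomorphic near $P_j$, define $Rf=(R_1f,\dots,R_qf)^\top$ by
$$R_rf(\beta)=\frac{f(\beta_1,\dots,\beta_r,\tilde b_{j,r+1},\dots,\tilde b_{jq})-f(\beta_1,\dots,\beta_{r-1},\tilde b_{jr},\dots,\tilde b_{jq})}{\beta_r-\tilde b_{jr}} .$$
Then $f(\beta)=f(\tilde b_j)+(\beta-\tilde b_j)^\top Rf(\beta)$. Given an array $u$ and a pair $e$ (or $e=\emptyset$), put
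$$U_m(\beta)=\tilde J_j^{-1}\frac1{|G_m|}\sum_{k\in G_m,\ k\cap e=\emptyset}u_k\,\psi(y_{kj},u_k^\top\beta),\qquad V_m(\beta)=\beta-\tilde b_j+U_m(\beta),$$
and
$$f_0=f,\qquad f_m=V_m^\top Rf_{m-1},\qquad \mathcal D_j^e(u)f=\sum_{m=0}^{L-1}f_m(\tilde b_j).$$
The operator acts entrywise on vectors and matrices. Summing $f_{m-1}=f_{m-1}(\tilde b_j)+f_m-U_m^\top Rf_{m-1}$ over $m$ gives, for every $\beta\in P_j$,
$$\mathcal D_j^e(u)f-f(\beta)=\sum_{m=1}^LU_m(\beta)^\top Rf_{m-1}(\beta)-f_L(\beta).\tag{3}$$
At $u=d$ and $\beta=b_j$ the sum is a martingale, and $f_L$ will be shown to be exponentially small. Hence $\mathcal D_j^ef$ can replace the unknown $f(b_j)$. Define
$$\Psi_e(u)=\operatorname{av}_j\mathcal D_j^e(u)\big[\beta\,\psi(y_{ej},u_e^\top\beta)\big],\qquad\Sigma(u)=\operatorname{av}_j\mathcal D_j^\emptyset(u)\big[\beta\beta^\top\big].$$
Let $\hat d$ minimize
$$\|\Psi(u)\|_\infty+p^{-1/2}\|u-\tilde d\|_\infty\tag{4}$$
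over real arrays with $\|u-\tilde d\|_\infty\le\rho^2/2$.

#### 2.2.3. The Third Step: Factors and Loadings

Put $\bar d_i=n^{-1}\sum_l\hat d_{il}$, $\hat Q=\mathcal N(\operatorname{av}_i\bar d_i\bar d_i^\top,\Sigma(\hat d))$ and $\check h_i=\hat Q\bar d_i$. Let $\hat a_{il}\propto\exp(-\|\check h_i-\check h_l\|/\rho)$ be weights that sum to one over $l\le n$. The factor estimator and its estimated information are
$$\hat h_i=\sum_l\hat a_{il}(\check h_l+\hat Q\hat d_{il}),\qquad\hat\Phi_i=\tfrac12\sum_l\hat a_{il}\operatorname{av}_jy_{(i,l)j}^2\,\tilde b_j\tilde b_j^\top .$$
The loading estimator $\hat b_j$ maximizes $\sum_{(i,l)\in\mathcal K}\ell(y_{(i,l)j},(\check h_i-\check h_l)^\top\beta)$.

The type of one particular variable $j$ may be known, meaning that $\pi_j(dx)\propto e^{\mu_jx}\pi_j^0(dx)$ with $\pi_j^0$ known. In that case let $\hat\gamma_j$ be the generalized linear model fit of $x_{ij}$ on $(1,\check h_i^\top)$. Its target is $\gamma_{j0}=(\mu_j+b_j^\top\bar h,\ b_{j0}^\top)^\top$.

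### 2.3. Determining the Number of Factors

Let $\hat q$ be the number of singular values of $\tilde\Theta$ that exceed $\rho\sqrt{np}$. It is consistent by Theorem 4, so we otherwise treat $q$ as known.

## 3. Asymptotic Theory

Let $\varepsilon_{ij}=x_{ij}-E(x_{ij}\mid h_i)$ and $\sigma_{ij}^2=\operatorname{var}(x_{ij}\mid h_i)$. For $k\in\mathcal K$, define
$$\Phi_i=\operatorname{av}_j\sigma_{ij}^2b_jb_j^\top,\qquad J_j=E(w_{kj}d_kd_k^\top),\qquad\Gamma_j=E\{\sigma_{ij}^2(1,h_i^\top)^\top(1,h_i^\top)\}.$$
The distribution may change with $n$. The constants $q$, $\alpha\in(0,1)$, $r_1>1$ and $M\ge2$ do not.

**(B1) Dimensions.** $n^\alpha\le p\le\exp(n^{1-\alpha})$.

**(B2) Factors and loadings.** $Eh_i=0$, $Eh_ih_i^\top=I$, $E\exp(\|h_i\|^{r_1}/M)\le M$ and $\|b_j\|\le M$. The matrix $\Sigma_B$ is diagonal with decreasing entries. These entries and their gaps are at least $1/M$.

**(B3) Base measures.** $E\{\exp(|x_{ij}|/K_i)\mid h_i\}\le2$, where $K_i=Me^{M\|h_i\|}$. For independent $x,x'\sim\pi_j$, $P(|x|\le M,\ |x'|\le M,\ |x-x'|\ge1/M)\ge1/M$.

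**(B4) Overlap.** Either (a) $\|h_i\|\le M$, and then $\mathcal S=\{1,\dots,p\}$; or (b) there is a known set $\mathcal S$ with $|x_{ij}|\le M$ for $j\in\mathcal S$ and $p^{-1}\sum_{j\in\mathcal S}b_jb_j^\top\succeq I/M$.

**(B5) Dependence.** For all nonnegative functions $f_j$,
$$E\Big\{\prod_jf_j(x_{ij})\,\Big|\,h_i\Big\}\le\prod_jE\{f_j(x_{ij})^M\mid h_i\}^{1/M}.$$

**(B6) Correlations.** Given $h_i$, the maximal correlations $\varrho_{jj'}$ between $x_{ij}$ and $x_{ij'}$ satisfy $\sum_{j'}\varrho_{jj'}\le M$ for every $j$.

Condition (B1) covers the range in which Liu et al. (2023) state uniform consistency. Condition (B3) excludes nearly constant variables. It holds for Bernoulli, binomial, Poisson and normal variables with bounded intercepts and with dispersions bounded above and below.

Condition (B4) ensures that any two individuals can be compared without knowing the types. Case (a) is the usual compactness assumption. Case (b) allows Gaussian factors when, for example, the binary or genotype variables are pervasive. The remaining variables need not be bounded.

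Conditions (B5) and (B6) hold under conditional independence. They also hold under an unknown dependency graph of bounded degree, by coloring and Hölder's inequality (Janson 2004). For a Gaussian copula, (B5) holds if the largest eigenvalue of the correlation matrix is at most $M$ (Chen, Dafnis, and Paouris 2015), and (B6) holds if its absolute row sums are at most $M$ (Gebelein 1941). We make no assumption on the joint Hessian.

**Theorem 1 (Oracle expansion and uniform convergence of factors).** Under (B1)–(B5), for each $i$,
$$\hat h_i-h_{i0}=\Phi_i^{-1}\,\frac1p\sum_{j=1}^pb_j\varepsilon_{ij}+o_p(p^{-1/2})=O_p(p^{-1/2}).$$
Moreover, $\max_i\|\hat h_i-h_{i0}\|=O_p(n^\kappa p^{-1/2})$ for every $\kappa>0$, and this maximum is $O_p(\sqrt{\log n/p})$ in case (B4a). If the variables are conditionally independent, then
$$\sqrt p\,\hat\Phi_i^{1/2}(\hat h_i-h_{i0})\xrightarrow{d}N(0,I_q).$$

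The leading term is that of the oracle who maximizes the sum of the marginal log-likelihoods (1) with every $b_j$ and $\pi_j$ known. Under conditional independence, $p\Phi_i$ is that oracle's Fisher information.

Theorem 1 of Liu et al. (2023) gives $O_p(n^{-1/2}+p^{-1/2})$ for each $i$, and $O_p(n^{-1/2}+n^{1/(2\tau)}p^{-1/2})$ uniformly, where $\tau$ is a moment exponent. At $p=e^{\sqrt n}$, for instance, their pointwise bound is $n^{-1/2}$ and ours is $e^{-\sqrt n/2}$.

**Theorem 2 (Convergence of loadings).** Under (B1)–(B6), for every $\kappa>0$ and each $j$,
$$\|\hat b_j-b_{j0}\|=O_p\Big(\frac1{\sqrt n}+\frac{n^\kappa}p\Big),\qquad\max_{j\le p}\|\hat b_j-b_{j0}\|=O_p\Big(\sqrt{\frac{\log p}n}+\frac{n^\kappa}p\Big).$$

Both bounds in Theorem 2 of Liu et al. (2023) have $p^{-1/2}$ in place of $n^\kappa/p$.

**Theorem 3 (Asymptotic normality of loadings).** Assume (B1)–(B6) and $p\ge n^{1/2+\kappa}$ for some $\kappa>0$. Then $\sqrt{n/2}\,J_j^{1/2}(\hat b_j-b_{j0})\xrightarrow{d}N(0,I_q)$ for each $j$. If the type of variable $j$ is known, then $\sqrt n\,\Gamma_j^{1/2}(\hat\gamma_j-\gamma_{j0})\xrightarrow{d}N(0,I_{q+1})$.

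The second limit is the one in Theorem 3 of Liu et al. (2023). Here it needs the type of one variable only. Our growth condition is slightly stronger than their $\sqrt n/p\to0$.

**Theorem 4 (Number of factors).** Under (B1)–(B5), $P(\hat q=q)\to1$.

**Theorem 5 (Lower bound).** Let $q=1$ and assume (B1). There are two logistic models that satisfy (B2)–(B6) with an absolute constant $M$ and have the following property. For any estimator, under one of the two models, $\max_{j\le2}|\hat b_j-b_{j0}|\ge c/p$ with probability at least $1/2-o(1)$. Here $c>0$ is an absolute constant.

Thus the second term in Theorem 2 is optimal up to $n^\kappa$. Under dependence, root-$n$ estimation of the loadings requires $p\gtrsim\sqrt n$ even if all types are known.

## 4. Discussion

Under our conditions, the factors can be estimated with oracle accuracy without specifying the types of the variables. The results do not contain every case treated for known types. Condition (B4) excludes unbounded factors combined with only unbounded variables, which Cui and Xu (2026b) allow. We also do not treat missing entries, weak factors or subpolynomial $p$.

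The estimator involves two nonconvex optimizations, and its tuning is asymptotic. We make no claim about computation or finite-sample performance. Nor do we claim that $\hat b_j$ is semiparametrically efficient.

## Appendix: Proofs

### A.1. Conventions and Preliminary Bounds

Let $\delta=n^{-1/2}+p^{-1/2}$, and let $\Lambda$ denote any bound of the form $C\lambda^C$. Note that $\Lambda\rho\to0$, $\rho^{-1}=n^{o(1)}$ and $\delta\le2n^{-\alpha/2}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $\|X\|\le n^\kappa a_n$ w.o.p. for every $\kappa>0$, uniformly in the indices. This relation survives maxima over polynomially many indices. It follows if $\|X\|_{L^s}\le n^{o(1)}a_n$ for every fixed $s$. Averages over $j$ are bounded through such moments, since $p$ may be exponential.

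Fix $r_0\in(1/r_1,1)$. By (B2), $\max_i\|h_i\|\le\lambda^{r_0}$ w.o.p., and we condition on this event throughout. The rows remain iid, their moments change by $O(n^{-C})$, and $K_i\le n^{o(1)}$. When $|y|\le\lambda$ and $|\operatorname{Im}(y\theta)|\le\pi/2$, the function $\psi$ and its first three $\theta$-derivatives are holomorphic and bounded by $\Lambda$.

We repeatedly use one fact about concave functions. If the gradient at a point has norm $g$, and the Hessian is $\preceq-\mu I$ within distance $3g/\mu$, then the maximizer is within $2g/\mu$.

**Lemma 1.** Let $\mathcal F$ be generated by $H$ and a fixed set of rows. Let $Z_j$ be a function of $\mathcal F$ and column $j$, with $E(Z_j\mid\mathcal F)=0$. Conditionally on $\mathcal F$:

(i) $E\exp(t\sum_jZ_j)\le\prod_j(Ee^{MtZ_j})^{1/M}$. Hence the Hoeffding and Bernstein inequalities hold, with constants depending on $M$.

(ii) $E|\operatorname{av}_jZ_j|^s\le C_sp^{-s/2}(\operatorname{av}_jE|Z_j|^{2s})^{1/2}$ for $s\ge2$.

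*Proof.* Applying (B5) to one row at a time extends it to functions of whole columns. This gives (i).

For (ii), rescale so that $\operatorname{av}_jE|Z_j|^{2s}=1$. Let $Z_j'$ be $Z_j1\{|Z_j|\le\sqrt p\}$ minus its mean. With $t=\pm1/(2M\sqrt p)$, part (i) gives $E\exp(t\sum Z_j')\le\exp(Mt^2p)\le e$. So $\|\operatorname{av}Z_j'\|_{L^s}\le C_sp^{-1/2}$. The discarded part is at most $Z_j^2/\sqrt p$ in absolute value, and $\|\operatorname{av}Z_j^2\|_{L^s}\le1$. ∎

Define
$$\chi_{ej}=1\{1/M\le|y_{ej}|\le2M\},\quad\Omega_e=\operatorname{av}_jw_{ej}b_jb_j^\top,\quad\varphi_e=\operatorname{av}_jb_j\psi_{ej},\quad\zeta_e=\Omega_e^{-1}\varphi_e .$$

**Lemma 2.** For $j\in\mathcal S$, both $E(\chi_{ej}\mid H)$ and $w_{ej}$ are at least $n^{-o(1)}$. If $\|h_i\|,\|h_l\|\le t$, then $w_{ej}$ and $\sigma_{ij}^2$ are at least $c_t>0$ for all $j$. The eigenvalues of $J_j$ and $\Gamma_j$ lie in $[c,C]$. Finally, $\Omega_e\succeq n^{-o(1)}I$ and $\|\zeta_e\|_{L^s}\le n^{o(1)}p^{-1/2}$, also conditionally on $H$.

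*Proof.* Put $\theta=b_j^\top h_i$. If $P(|x_{ij}|\le T\mid h_i)\ge1/2$, then $e^{\nu_j(\theta)}\le2e^{T|\theta|}$. The density in (1) is then at least $\frac12e^{-(T+M)|\theta|}$ on $[-M,M]$. We may always take $T=2K_i$, and for $j\in\mathcal S$ we may take $T$ constant.

Now use the second part of (B3) and
$$\omega(y_{ej},\theta')\ge\chi_{ej}\,e^{-2M|\theta'|}/(4M^2)\quad\text{for real }\theta'.\tag{5}$$
This gives the first two claims. For the variance, take $h_l=h_i$.

Restricting the expectations in $J_j$ and $\Gamma_j$ to factors in a large fixed ball gives the lower bounds. The upper bounds follow from $E(K_i^s)\le C_s$. The last claims follow from (B4), (2) and Lemma 1. ∎

### A.2. The First Step

For $0\le m\le L$, put
$$\eta_{mj}=\|\operatorname{av}_{k\in G_m}d_k\psi_{kj}\|+\|\operatorname{av}_{k\in G_m}\omega_{kj}d_kd_k^\top-J_j\|+|G_m|^{-1}.$$
These variables are independent over $m$. By Hoeffding's inequality,
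$$P(\eta_{mj}>\Lambda t|G_m|^{-1/2})\le Ce^{-t^2}.\tag{6}$$
Let $\epsilon_j=\|\tilde b_j-b_j\|+\|\tilde J_j-J_j\|$, $\delta_j=\epsilon_j+\sum_{m=1}^{m_0}\eta_{mj}$, and $\Theta=(d_k^\top b_j)_{k\in G_0,j\in\mathcal S}$.

**Lemma 3.** We have $\|\tilde\Theta-\Theta\|_F\prec\sqrt{np}\,\delta$. After a change of signs, the event $\mathcal E=\{\max_j\epsilon_j\le\rho^2\}$ holds w.o.p., $\operatorname{av}_j\delta_j^4\prec\delta^4$, and $\|\tilde d-d\|_\infty\prec\delta$.

*Proof.* Let $X$ be either of the matrices $(\psi_{kj})$ and $(\chi_{kj}-E(\chi_{kj}\mid H))$. By Lemma 1(i), its bilinear forms in unit vectors are sub-Gaussian with scale $\Lambda$. A net argument gives $\|X\|\prec\sqrt n+\sqrt p$.

The matrix $\Theta$ is feasible. With $\Delta=\tilde\Theta-\Theta$, Taylor's formula and (5) give
$$n^{-o(1)}\sum\chi_{kj}\Delta_{kj}^2\le\sum\psi_{kj}\Delta_{kj}\prec(\sqrt n+\sqrt p)\|\Delta\|_F .$$
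The entrywise square of $\Delta$ has rank at most $4\bar q^2$, so its nuclear norm is at most $\Lambda\|\Delta\|_F$. By Lemma 2,
$$\sum\chi_{kj}\Delta_{kj}^2\ge n^{-o(1)}\|\Delta\|_F^2-O_\prec(\sqrt n+\sqrt p)\|\Delta\|_F .$$
The first claim follows.

Next, $\operatorname{av}_{G_0}d_kd_k^\top=2I+O_\prec(n^{-1/2})$, so the $q$th singular value of $\Theta$ is at least $c\sqrt{np}$ w.o.p. By Wedin's theorem, $\delta_*^2=\operatorname{av}_{G_0}\|\tilde g_k-d_k\|^2\prec\delta^2$ after an orthogonal transformation. The entrywise bound on $\tilde\Theta$ gives $\|\tilde g_k\|\le\Lambda$.

The averaged objective for $\tilde b_j$ has gradient of norm at most $\eta_{0j}+\Lambda\delta_*$ at $b_j$. For $\|\beta-b_j\|\le1$, its negative Hessian is within $\eta_{0j}+\Lambda(\delta_*+\|\beta-b_j\|)$ of $J_j$. By (6) and (B1), $\max_j\eta_{0j}\le n^{-\alpha/3}$ w.o.p. Hence $\epsilon_j\le\Lambda(\eta_{0j}+\delta_*)$ for all $j$ simultaneously.

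Consequently $\operatorname{av}\tilde b_j\tilde b_j^\top=\Sigma_B+O_\prec(\delta)$. By the eigenvalue gaps, the final rotation is within $O_\prec(\delta)$ of a sign matrix. This matrix depends only on $H$ and the rows in $G_0$. All later steps commute with sign changes, so we take it to be $I$. The claims on $\mathcal E$ and $\delta_j$ now follow from (6).

Finally, the averaged objective for $\tilde d_e$ has gradient $\varphi_e+O_\prec(\delta)\prec\delta$ at $d_e$. Its negative Hessian at $z$ is $\Omega_e+O_\prec(\delta+\|z-d_e\|)$. Lemma 2 gives the last claim. ∎

### A.3. The Second Step

We work on $\mathcal E$. For a function on $P_j$, $\|f\|$ denotes its supremum there.

**Lemma 4.** There are variables $W_j$, with $\|W_j\|_{L^s}\le2$ for each fixed $s$ and large $n$, such that the following holds. For all $e$, all $f$, and all complex $u$ with $\|u-d\|_\infty\le t\le\rho^2$,
$$\|f_m\|\le2^{-m}W_j\|f\|\qquad(0\le m\le L),\tag{7}$$
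$$|\mathcal D_j^e(u)f-f(\tilde b_j)-U_1(\tilde b_j)^\top\nabla f(\tilde b_j)|\le\Lambda\rho^{-2}W_j\|f\|\{(\delta_j+t)^2+n^{-1}\}.\tag{8}$$

*Proof.* At most two pairs are omitted from $U_m$. Taylor expansion at $(d,b_j)$ therefore gives
$$\|V_m(\tilde b_j)\|+\|\nabla V_m(\tilde b_j)\|\le\Lambda(\epsilon_j+\eta_{mj}+t).\tag{9}$$
The second derivatives of $V_m$ are at most $\Lambda$ on $P_j$. Thus $\|V_m\|\le\Lambda(\rho^2+\eta_{mj})$.

The maximum principle gives $\|R_rf\|\le2\|f\|/\rho$. Hence $\|f_m\|\le\tau_{mj}\|f_{m-1}\|$, with $\tau_{mj}=\Lambda(\rho+\eta_{mj}/\rho)$. The $\tau_{mj}$ are independent over $m$. Since $|G_m|\ge\rho^{-4}$, (6) gives $\|\tau_{mj}\|_{L^s}\le C_s\Lambda\rho\le1/4$. So $W_j=\sum_{m=0}^L2^m\tau_{1j}\cdots\tau_{mj}$ has the stated moments and satisfies (7).

For (8), note that $Rf(\tilde b_j)=\nabla f(\tilde b_j)$, so $f_m(\tilde b_j)=V_m(\tilde b_j)^\top\nabla f_{m-1}(\tilde b_j)$. For $m\ge2$, the product rule and Cauchy's estimate give
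$$\|\nabla f_{m-1}(\tilde b_j)\|\le C\rho^{-2}\|f_{m-2}\|\{\|V_{m-1}(\tilde b_j)\|+\|\nabla V_{m-1}(\tilde b_j)\|\}.$$
Use this with (7) and (9) for $2\le m\le m_0$. The remaining terms sum to at most $2^{-m_0}W_j\|f\|\le W_j\|f\|/n$. ∎

Write $Ad$ for the array $(Ad_e)$.

**Lemma 5.** Uniformly in $e$ and in matrices $A$ whose entries are within $\rho^3/2$ of those of $I$,
$$\Psi_e(Ad)=A^{-\top}\varphi_e+O_\prec((np)^{-1/2}),\qquad\Sigma(Ad)=A^{-\top}\Sigma_BA^{-1}+O_\prec((np)^{-1/2}).$$

*Proof.* Fix a complex $A$ with entries within $\rho^3$ of those of $I$. Apply (3) at $u=Ad$ and $\beta=A^{-\top}b_j\in P_j$, with $f$ an entry of the function that defines $\Psi_e$ or $\Sigma$. Then $\|f\|\le\Lambda$, and the values $f(\beta)$ average to the stated leading term.

Since $L\ge n^{1-o(1)}$, (B1) gives $2^{-L}\le(np)^{-1}$. By (7), the terms $f_L$ contribute $O_\prec((np)^{-1})$, uniformly in $A$.

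Let $Z_j(A)$ be the sum in (3), multiplied by $1_{\mathcal E}$. Let $\mathcal F$ be generated by $H$ and the rows in $G_0$ and in $e$. The pilots $\tilde b_j,\tilde J_j$, the event $\mathcal E$ and the function $f$ are $\mathcal F$-measurable, so $Z_j(A)$ is a function of $\mathcal F$ and column $j$. At the chosen point,
$$U_m(\beta)=\tilde J_j^{-1}A\,|G_m|^{-1}\sum_{k\in G_m,\ k\cap e=\emptyset}d_k\psi_{kj}.$$
By (2), this has mean zero given $\mathcal F$ and the earlier groups, which determine $f_{m-1}$. So $E(Z_j(A)\mid\mathcal F)=0$.

Also $|Z_j(A)|\le\Lambda\rho^{-1}W_j\sum_m2^{-m}\eta_{mj}$. Splitting this sum at $m_0$ and using (6) gives $\|Z_j(A)\|_{L^s}\le n^{-1/2+o(1)}$. By Lemma 1(ii),
$$\|\operatorname{av}_jZ_j(A)\|_{L^s}\le n^{o(1)}(np)^{-1/2}.$$

This average is holomorphic in $A$. By Cauchy's formula, its supremum over the polydisc of radius $\rho^3/2$ is at most $2^{q^2}$ times its mean modulus on the torus of radius $\rho^3$. Minkowski's inequality completes the proof. ∎

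Define the $H$-measurable linear map
$$(\mathcal Lv)_e=\Omega_ev_e-\operatorname{av}_{k\in G_1}C_{ek}v_k,\qquad C_{ek}=\operatorname{av}_jw_{ej}w_{kj}(d_e^\top J_j^{-1}d_k)b_jb_j^\top .$$

**Lemma 6.** (i) For arrays $u,u'$ within $O_\prec(\delta)$ of $d$,
$$\Psi(u)-\Psi(u')=-\mathcal L(u-u')+O_\prec(\delta)\|u-u'\|_\infty,$$
$$\Sigma(u)-\Sigma(u')=\operatorname{av}_{k\in G_1}C_k'(u_k-u_k')+O_\prec(\delta)\|u-u'\|_\infty,$$
where the $C_k'$ are $H$-measurable linear maps of norm at most $\Lambda$.

(ii) Uniformly over real arrays $v$ with $\sum_{k\in G_1}v_kd_k^\top=0$, we have $\|v\|_\infty\prec\|\mathcal Lv\|_\infty$.

*Proof.* (i) Let $t=n^\kappa\delta$ with $\kappa$ small, and let $u=d+v$ be complex with $\|v\|_\infty\le2t$. Take $f(\beta)=\beta\psi(y_{ej},u_e^\top\beta)$. Below, "const" means a term free of $v$. Taylor expansion gives
$$\begin{aligned}f(\tilde b_j)&=\text{const}-\omega_{ej}b_jb_j^\top v_e+O(\Lambda t(t+\delta_j)),\\ \partial f(\tilde b_j)/\partial\beta^\top&=\psi_{ej}I-\omega_{ej}b_jd_e^\top+O(\Lambda(t+\delta_j)),\\ U_1(\tilde b_j)&=\text{const}+J_j^{-1}\operatorname{av}_{k\in G_1}(\psi_{kj}I-\omega_{kj}d_kb_j^\top)v_k+O(\Lambda t(t+\delta_j)).\end{aligned}$$
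The last constant is $O(\Lambda\delta_j)$ by (9). Insert these expansions in (8) and average over $j$. By Lemmas 3 and 4, the total error is $O_\prec(t^2)$.

By Lemma 1, $\operatorname{av}_j\omega_{ej}b_jb_j^\top=\Omega_e+O_\prec(p^{-1/2})$. For $k\cap e=\emptyset$, independence of the rows and (2) likewise give
$$\operatorname{av}_j(\psi_{ej}I-\omega_{ej}b_jd_e^\top)J_j^{-1}(\psi_{kj}I-\omega_{kj}d_kb_j^\top)=C_{ek}+O_\prec(p^{-1/2}).$$
The at most two other pairs $k$ contribute $O_\prec(t/n)$.

Thus $\Psi(d+v)+\mathcal Lv-\text{const}$ is holomorphic and $O_\prec(t^2)$ on the ball of radius $2t$. By Cauchy's estimate it is Lipschitz with constant $O_\prec(t)$ on the ball of radius $t$. Since $\kappa$ is arbitrary, the first formula follows. The same argument with $f=\beta\beta^\top$ gives the second, with
$$C_k'z=-\operatorname{av}_jw_{kj}(b_j^\top z)(J_j^{-1}d_kb_j^\top+b_jd_k^\top J_j^{-1}).$$

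(ii) All averages over $k$ are over $G_1$. Put $\|v\|_2^2=\operatorname{av}_k\|v_k\|^2$, $z_j=J_j^{-1}\operatorname{av}_kw_{kj}d_kb_j^\top v_k$ and $\bar J_j=\operatorname{av}_kw_{kj}d_kd_k^\top$. Expanding the square shows that
$$\operatorname{av}_kv_k^\top(\mathcal Lv)_k=\operatorname{av}_j\operatorname{av}_kw_{kj}(b_j^\top v_k-d_k^\top z_j)^2-\operatorname{av}_jz_j^\top(\bar J_j-J_j)z_j .$$
The last term is $O_\prec(n^{-1/2})\|v\|_2^2$. By the constraint on $v$, $\operatorname{av}_k(b_j^\top v_k-d_k^\top z_j)^2\ge\operatorname{av}_k(b_j^\top v_k)^2$. Keeping only $j\in\mathcal S$ and using Lemma 2, the first term is at least $n^{-o(1)}\|v\|_2^2$.

Hence $\|v\|_2\prec\|\mathcal Lv\|_\infty$. The identity $v_e=\Omega_e^{-1}\{(\mathcal Lv)_e+\operatorname{av}_kC_{ek}v_k\}$ now gives the claim. ∎

Let $\zeta_i^*=n^{-1}\sum_{l\ne i}E(\zeta_{il}\mid H,x_i)$. It has the form $\operatorname{av}_j\phi_{ij}(x_{ij})$, where the functions $\phi_{ij}$ depend on $H$, are conditionally centered, and are bounded by $n^{o(1)}$. Given $H$, the $\zeta_i^*$ are independent and centered, with $L^s$ norms at most $n^{o(1)}p^{-1/2}$. Given $(H,x_i)$, the $\zeta_{il}$ are independent over $l$. The Marcinkiewicz–Zygmund inequality therefore gives
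$$n^{-1}\sum_l\zeta_{il}=\zeta_i^*+O_\prec((np)^{-1/2}).\tag{10}$$

**Lemma 7.** Uniformly in $i$ and $l$,
$$\hat Q\hat d_{il}=h_{i0}-h_{l0}+\zeta_{il}+O_\prec(\delta p^{-1/2}),\qquad\check h_i=h_{i0}+\zeta_i^*+O_\prec(\delta p^{-1/2}).$$

*Proof.* Given $H$, the $\zeta_k$, $k\in G_1$, are independent and centered. So $\operatorname{av}_kC_{ek}\zeta_k$ and $\operatorname{av}_kC_k'\zeta_k$ are $O_\prec((np)^{-1/2})$. In particular, $\mathcal L\zeta=\varphi+O_\prec((np)^{-1/2})$. By Lemmas 5 and 6(i), for any random $A=I+O_\prec(\delta)$,
$$\|\Psi(Ad+\zeta)\|_\infty\prec\delta p^{-1/2}.\tag{11}$$
Take $A=I$. Then $d+\zeta$ is feasible in (4) w.o.p., with value $O_\prec(\delta p^{-1/2})$. It follows that $\|\Psi(\hat d)\|_\infty\prec\delta p^{-1/2}$ and $\|\hat d-d\|_\infty\prec\delta$.

Now let $A$ be the least squares coefficient of $\hat d_k-\zeta_k$ on $d_k$, $k\in G_1$. Then $A=I+O_\prec(\delta)$, and $v=\hat d-Ad-\zeta$ satisfies the constraint in Lemma 6(ii). By (11) and Lemma 6,
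$$\|v\|_\infty\prec\|\mathcal Lv\|_\infty\prec\delta p^{-1/2}+\delta\|v\|_\infty .$$
Since $\delta\le2n^{-\alpha/2}$, we obtain $\|v\|_\infty\prec\delta p^{-1/2}$.

By (10), $\bar d_i=A(h_i-\bar h)+\zeta_i^*+O_\prec(\delta p^{-1/2})$. Conditional independence of the $\zeta_i^*$, together with Lemmas 5 and 6(i), then gives
$$\operatorname{av}_i\bar d_i\bar d_i^\top=A\Sigma_HA^\top+O_\prec(\delta p^{-1/2}),\qquad\Sigma(\hat d)=A^{-\top}\Sigma_BA^{-1}+O_\prec(\delta p^{-1/2}).$$
By the eigenvalue gaps, $\mathcal N$ is Lipschitz near $(I,\Sigma_B)$, and $Q=I+O_\prec(n^{-1/2})$. Moreover, $\mathcal N(A\Sigma_HA^\top,A^{-\top}\Sigma_BA^{-1})=QA^{-1}$. Hence $\hat Q=QA^{-1}+O_\prec(\delta p^{-1/2})$, and both claims follow. ∎

### A.4. Proof of Theorem 1

By Lemma 7,
$$\hat h_i-h_{i0}=\sum_l\hat a_{il}(\zeta_l^*+\zeta_{il})+O_\prec(\delta p^{-1/2}).\tag{12}$$
This gives the first uniform bound. In case (B4a), $\Omega_e\succeq cI$ and $E(\psi_{ej}^2\mid H)\le C$. Bernstein's inequality then gives $\|\zeta\|_\infty=O_p(\sqrt{\lambda/p})$. With (10), this proves the second uniform bound.

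*The weights.* Let $a_{il}\propto\exp(-\|h_{i0}-h_{l0}\|/\rho)$, with $\sum_la_{il}=1$. Since $\max_i\|\check h_i-h_{i0}\|\prec p^{-1/2}$, we have $\sum_l|\hat a_{il}-a_{il}|\prec p^{-1/2}$. So (12) also holds with the $H$-measurable weights $a_{il}$.

Call $l$ *near* $i$ if $\|h_{i0}-h_{l0}\|\le2\lambda\rho$. The other indices have total weight at most $1/n$.

The ball of radius $\lambda$ is covered by $n^{o(1)}$ cubes of diameter $\rho$. So all but $n^{1/2+o(1)}$ individuals share a cube with at least $\sqrt n$ others. By exchangeability, with probability tending to one,
$$\sum_la_{il}^2\le a_{ii}\le Cn^{-1/2}.\tag{13}$$
Conditional independence then gives $\sum_la_{il}\zeta_l^*=o_p(p^{-1/2})$.

*Near pairs.* It suffices to work on $\{\|h_i\|\le t\}$ for a fixed $t$. There $cI\preceq\Phi_i\preceq CI$. For near $l\ne i$, the law of $x_{lj}$ is that of $x_{ij}$ tilted by a parameter of size $O(\Lambda\rho)$. By (B3), their first two moments differ by $O(\Lambda\rho)$. The truncation in $y_{ej}$, $e=(i,l)$, has conditional $L^4$ error $O(n^{-c})$. Therefore
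$$E(y_{ej}^2\mid H)=2\sigma_{ij}^2+O(\Lambda\rho).\tag{14}$$
Also $|\psi_{ej}-y_{ej}/2|+|\omega_{ej}-y_{ej}^2/4|\le\Lambda\rho$. It follows that $\Omega_e=\Phi_i/2+O(\Lambda\rho)$. It also follows that the centered variable $\psi_{ej}-(\varepsilon_{ij}-\varepsilon_{lj})/2$ has conditional $L^4$ norm $O(\Lambda\rho)$.

Put $\xi_l=\operatorname{av}_jb_j\varepsilon_{lj}$. By Lemma 1(ii), $\zeta_{il}-\Phi_i^{-1}(\xi_i-\xi_l)$ has conditional $L^2$ norm $O(\Lambda\rho\,p^{-1/2})=o(p^{-1/2})$.

For near $l$, the $\xi_l$ are conditionally independent and centered, with $L^2$ norm $O(p^{-1/2})$. By (13), their weighted sum is $o_p(p^{-1/2})$. Hence (12) reduces to $\Phi_i^{-1}\xi_i+o_p(p^{-1/2})$, which is the expansion.

*Normality.* Lemmas 1 and 3, together with (13) and (14), give $\hat\Phi_i=\Phi_i+o_p(1)$. Under conditional independence, Lyapunov's theorem applies to $\xi_i$ given $h_i$, and the conditional covariance is $\Phi_i/p$. ∎

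### A.5. Proofs of Theorems 2–4

Both loading estimators maximize a concave average over disjoint units $k$, which are pairs for $\hat b_j$ and individuals for $\hat\gamma_j$. Let $\gamma$ be the target, and let $z_k$ be the true regressor, namely $Qd_k$ or $(1,h_{k0}^\top)^\top$. Let $\check z_k$ be its estimate, and let $F_k(\theta)$ be the score in the linear predictor.

The first two derivatives of $F_k$ are at most $n^{o(1)}$ within distance $n^{-c}$ of $z_k^\top\gamma$. For $\hat\gamma_j$ this holds because they are cumulants, which are bounded by $CK_i^3$.

By Lemma 7, $\check z_k-z_k=\zeta_k^*+O_\prec(\delta p^{-1/2})$. Here $\zeta_k^*$ stands for $\zeta_i^*-\zeta_l^*$ or for $(0,\zeta_i^{*\top})^\top$. Thus
$$\operatorname{av}_k\check z_kF_k(\check z_k^\top\gamma)=\operatorname{av}_kz_kF_k(z_k^\top\gamma)+\operatorname{av}_kc_k\zeta_k^*+O_\prec(\delta p^{-1/2}),$$
where $c_k=F_k(z_k^\top\gamma)I+F_k'(z_k^\top\gamma)z_k\gamma^\top$.

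The matrix $c_k$ depends only on $H$ and on variable $j$ in unit $k$, and its conditional moments are at most $n^{o(1)}$. Since $\zeta_i^*=\operatorname{av}_{j'}\phi_{ij'}(x_{ij'})$, Condition (B6) gives $\|E(c_k\zeta_k^*\mid H)\|\le n^{o(1)}/p$. For a pair, apply (B6) to each row after integrating out the other. The terms $c_k\zeta_k^*$ are conditionally independent over $k$. So the gradient differs from its version with the true regressors by
$$O_\prec\{(np)^{-1/2}+p^{-1}\}.$$

For $\hat b_j$ and $p\le n^2$, a union bound makes this uniform in $j$. For $p>n^2$, the difference is at most $\Lambda\max_k\|\check z_k-z_k\|\prec n^{-1}$ for all $j$ at once.

The gradient for $\hat b_j$ with the true regressors is $Q\operatorname{av}_{\mathcal K}d_k\psi_{kj}$. The summands $d_k\psi_{kj}$ are iid, centered and bounded by $\Lambda$, with covariance $J_j$. This gradient is therefore $O_p(n^{-1/2})$ for each $j$. By Bernstein's inequality and (B1), it is $O_p(\sqrt{\log p/n})$ uniformly in $j$. Within distance $\rho$ of $b_{j0}$, the negative Hessian is $J_j+o(1)$, uniformly in $j$ and w.o.p. This proves Theorem 2.

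If $p\ge n^{1/2+\kappa}$, the difference between the gradients is $o_p(n^{-1/2})$. Lyapunov's theorem then gives the first limit in Theorem 3. For $\hat\gamma_j$, the gradient with the true regressors is $(I+o_p(1))\operatorname{av}_i(1,h_i^\top)^\top\varepsilon_{ij}$. The negative Hessian is $\Gamma_j+o_p(1)$ within distance $n^{-1/4}$ of $\gamma_{j0}$. The second limit follows in the same way.

Finally, $\Theta$ has rank $q$, and its $q$th singular value is at least $c\sqrt{np}$ w.o.p. By Lemma 3, $\|\tilde\Theta-\Theta\|=o_p(\rho\sqrt{np})$. Weyl's inequality gives Theorem 4. ∎

### A.6. Proof of Theorem 5

Let $h$ be uniform on $[-\sqrt3,\sqrt3]$, and let $g(\theta)=1/(1+e^{-\theta})$. In the first model, $x_1,\dots,x_p$ are independent Bernoulli$(g(h))$ given $h$, so every loading equals 1.

Put $t=1/(20p)$ and
$$\phi(h)=g((1+t)h)-g(h),\qquad F(h)=\int_{-\sqrt3}^h\phi,\qquad S=\sum_{j\ge2}\{x_j-g(h)\}.$$
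Then $|\phi|\le t$ and $|F|\le2t$. Since $\phi$ is odd, $F$ vanishes at both endpoints.

The second model keeps the law of $(h,x_2,\dots,x_p)$ and sets
$$P(x_1=1\mid h,x_2,\dots,x_p)=g(h)+\phi(h)+F(h)S .$$
This is a probability, because $g(h)\in[0.15,0.85]$ and $|\phi+FS|\le0.1$. Since $E(S\mid h)=0$, model (1) holds with $b_1=1+t$.

Condition (B5) follows from the Cauchy–Schwarz inequality, because $x_2,\dots,x_p$ are conditionally independent. Condition (B6) holds because the variables are binary and $\operatorname{cov}(x_1,x_j\mid h)=F(h)\operatorname{var}(x_j\mid h)=O(1/p)$ for $j\ge2$. Conditions (B2)–(B4) are immediate.

Let $\Pi(h)=P(x_2,\dots,x_p\mid h)$, so that $\Pi'=S\Pi$. Then
$$\int(\phi+FS)\,\Pi\,dh=\int(F\Pi)'\,dh=0 .$$
The observations therefore have the same law in both models. However, $b_{10}/b_{20}$ equals $1$ in the first model and $1+t$ in the second, whichever sign is chosen. So in one of the models, $\hat b_1/\hat b_2$ misses this ratio by at least $t/2$ with probability at least $1/2$. Since $|b_{20}|\to1$ in probability, the claim follows. ∎
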